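\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Rateless Secret Messages over Degraded Gaussian Sessions: A Harmonic Converse and Codes with Shrinking Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rateless codes generate keys at the secrecy capacity of a degraded Gaussian session if the key length is chosen afterwards. We determine how much of this rate remains for a message fixed in advance, when the transmitter sends a single stream and the only feedback is a stop signal. The channel states vary arbitrarily, independently of the public code. On every symbol, the receiver's capacity exceeds the eavesdropper's by at least $\delta$ and is at most $m\delta$, for an integer $m\ge2$. The guaranteed key rate is then $\delta$, whereas a rateless Wyner code guarantees the message rate $\delta/m$. First, no scheme guarantees asymptotically more than $\delta/(1+H_{m-1})$, where $H_{m-1}$ is the harmonic number, even with decoding-based stopping. Second, a random code that gradually discards its dummy randomness achieves $\delta/(2+\ln(m-1))$. This determines the capacity within $10\%$ for all $m$ and $\delta$, and to first order as $m\to\infty$. Third, the converse is exact for a family of $m$ constant sessions, and is approached for arbitrary sessions as $\delta\to\infty$. Finally, if the receiver's SNR lies in $[1,S]$ and the eavesdropper is a fixed number of decibels weaker, the message capacity is $\Theta(1/\ln\ln S)$, while the key rate stays bounded away from zero.
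\end{abstract}

\begin{IEEEkeywords}
Rateless codes, wiretap channel, secure HARQ, stop feedback, secrecy capacity, compound channels.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{ith} a rateless code, the transmitter (Alice) emits one stream and falls silent when the receiver (Bob) tells her to. Khodaiemehr, Bagheri and Feng~\cite{KBF} showed that this suffices to generate a key at the Gaussian secrecy capacity of every degraded session with bounded SNRs. The key length is chosen afterwards, from the states of Bob and of the eavesdropper (Eve), and they note that the result does not cover a predetermined message. How far can it be extended to messages?

For messages, \cite{KBF} and the secure hybrid ARQ of~\cite{TLSP} protect the whole stream with one dummy string, and the schemes of~\cite{TL,LSL} add fresh dummy bits in later rounds. These are achievability results. The capacity of degraded compound wiretap channels~\cite{LKPS} requires every eavesdropper to be weaker than every receiver, which fails when Eve is only known to be weaker than Bob \emph{in the same session}. Secrecy outside a bounded range~\cite{ZLLPS} has such a relative margin, but a fixed block length and a separate message for each receiver.

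We consider all sessions in which every symbol has secrecy capacity at least $\delta$ and Bob's capacity is at most $m\delta$. With one stream and one stop signal, the key rate is $\delta$, and the best message guarantee known to us is $\delta/m$. We show that the true loss is a factor $\ln m+O(1)$. The paper contains:
\begin{enumerate}[leftmargin=*]
\item reliability and leakage bounds for random codes whose private state shrinks (Theorem~\ref{thm:code});
\item such a code with rate $\delta/(2+\ln(m-1))$ on all these sessions (Theorem~\ref{thm:ach});
\item the converse $\delta/(1+H_{m-1})$ for integer $m\ge2$, valid for every code and for decoding-based stopping (Theorem~\ref{thm:conv} and Corollary~\ref{cor:main});
\item two codes that meet the converse, one on $m$ constant sessions and one on all sessions as $\delta\to\infty$ (Propositions~\ref{prop:ladder} and~\ref{prop:high}).
\end{enumerate}

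The converse rests on the fact that Eve's channel in one session is Bob's channel in another. A receiver of capacity $i\delta$ must learn nothing until a receiver of capacity $(i+1)\delta$ would have stopped. Only then can it start collecting the message, and these delays add up to a harmonic sum.

\section{System Model}\label{sec:model}
\emph{Channels.} Logarithms are natural, $C(s)=\frac12\ln(1+s)$, $H_l=\sum_{i\le l}1/i$ and $H_0=0$. We describe a channel state by its capacity. An observation of $\mathbf X\in\mathbb R^n$ with \emph{profile} $\mathbf c\in[0,\infty)^n$ has entries $\sqrt{e^{2c_j}-1}\,X_j+N_j$, with independent standard Gaussian noises $N_j$. A \emph{session} is a pair of profiles $(\mathbf b,\mathbf a)$: Bob observes $\mathbf Y$ with profile $\mathbf b$, and Eve observes $\mathbf Z$ with profile $\mathbf a$ and independent noise. We write $Y^t$ for a prefix, and $\mathbf c|_t$ for $\mathbf c$ with all entries after $t$ set to zero.

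\emph{Sessions with a margin.} For $\delta>0$ and $m\ge2$, the class $\mathcal D=\mathcal D(m,\delta)$ consists of all sessions with
\begin{equation}\label{eq:class}
0\le a_j\le b_j-\delta,\qquad b_j\le m\delta\qquad\text{for all }j.
\end{equation}
For integer $m$ it contains the \emph{ladder} $\mathcal L$, the $m$ constant sessions $b_j=i\delta$, $a_j=(i-1)\delta$ with $1\le i\le m$.

\emph{Schemes.} The message $M$ is uniform on $e^k$ values and independent of the public randomness $Q$. Alice forms $\mathbf X$ from $M$, $Q$ and private randomness. The session is fixed independently of these and is unknown to her. There is no pre-shared key. The power is one on every long window:
\begin{equation}\label{eq:power}
\E\max_{0\le u\le v\le n}\ \sum_{u<j\le v}(X_j^2-1)=o(n).
\end{equation}
Averaged over $Q$, our codes have i.i.d.\ standard Gaussian symbols. They therefore satisfy~\eqref{eq:power}, by Doob's inequality, and also the constraint $\E X_j^2\le1$ of~\cite{KBF}.

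\emph{Stopping and feedback.} The only feedback is a public stop signal at a time $\tau\le n$, after which Alice sends nothing. The event $\{\tau=t\}$ may depend on $Y^t$, $Q$ and the entire session, which covers decoding-based stopping. The rule is \emph{state-based} if it depends on the session alone. Our constructions use only Bob's past and present states. Bob estimates $M$ from $Y^\tau$, $Q$ and the session.

\emph{Eve and the capacity.} Eve knows the session and sees $V=(Z^\tau,\tau,Q)$. Let $d_{\mathrm{TV}}=\frac12\|P_{MV}-P_M\times P_V\|_1$. The \emph{message capacity} $C_{\mathrm M}$ of a class is the supremum of $\liminf k/n$ over sequences of schemes, with $n\to\infty$, whose error probability and $d_{\mathrm{TV}}$ vanish uniformly over the class. Thus $C_{\mathrm M}$ is the value of $k/\tau$ that can be guaranteed in every session. We call $\rho=\delta/C_{\mathrm M}$ the \emph{price} of a predetermined message.

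\emph{Known rates.} By~\cite[Cor.~1]{KBF}, with $b_j-\delta$ as the bound on Eve's capacity, an adaptive key reaches any rate below $\delta$ in every session of $\mathcal D$. Now let a fixed word of $K_0$ nats carry a message, as in~\cite{KBF,TLSP}. Bob stops when $\sum_{j\le\tau}b_j$ reaches $K_0$, and the secrecy condition is $k\le K_0-\sum_{j\le\tau}a_j$. The top session of the ladder forces $k\le K_0/m$, and the bottom session lasts $K_0/\delta$ symbols. This scheme therefore guarantees only $\rho\le m$.

\section{Reliability and Leakage of Codes with a Shrinking State}\label{sec:code}
A strong Eve forces Alice to use many dummy bits, and a weak Bob has no time to decode them all. We therefore let the encoder forget. Its state consists of a prefix of the dummy string and a quantized copy of earlier symbols. The second part is needed only for Proposition~\ref{prop:high}.

\emph{Quantizers.} A Poisson process $\Pi$ of intensity $\lambda$ cuts $\mathbb R$ into cells. For $\lambda=0$ there is one cell. Let $I$ be the cell containing an independent standard Gaussian $N$, with density $\varphi$ and distribution function $\Phi$. Put $\eta(\lambda)=\E[-\ln\int_I\varphi]$.

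\begin{lemma}\label{lem:eta}
The function $\eta$ is nonnegative and nondecreasing, and $\ln(2\lambda)\le\eta(\lambda)\le\frac52\lambda$. The second moment of $\ln\int_I\varphi$ is bounded on bounded ranges of $\lambda$.
\end{lemma}

\begin{IEEEproof}
Thinning $\Pi$ enlarges $I$, so both moments of $-\ln\int_I\varphi\ge0$ are nondecreasing in $\lambda$. They are finite because $\int_I\varphi\ge\min\{E,1\}\varphi(|N|+1)$, where the distance $E$ from $N$ to the next point of $\Pi$ is exponential.

Since $\E|I|=2/\lambda$, we have $\frac12\ln(2\pi e)=\eta+h(N|I,\Pi)\le\eta+\ln(2/\lambda)$. The lower bound follows from $2\pi e>16$.

Given $\Pi$, the cell is determined by the bits $\mathbf 1\{N>x\}$, $x\in\Pi$. Hence $\eta\le\lambda\int h_{\mathrm b}(\Phi(x))dx$, with $h_{\mathrm b}$ the binary entropy. The standard bounds $h_{\mathrm b}(p)\le\sqrt{4p(1-p)}\,\ln2$ and $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$ show that the integral is at most $2\sqrt\pi\ln2<\frac52$.
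\end{IEEEproof}

\emph{The code.} Assign to each position $j$ a \emph{stage} $g(j)\in\{0,\dots,r\}$. Stages may be interleaved in time. Fix lengths $\kappa_0\ge\dots\ge\kappa_r\ge0$ and intensities $\lambda_0\ge\dots\ge\lambda_r\ge0$. Alice draws a private uniform bit string $U$, and $U_i$ denotes its first $\lceil\kappa_i/\ln2\rceil$ bits.

Independently for each $j$, the public randomness contains Poisson processes $\Pi_{j,0}\supseteq\dots\supseteq\Pi_{j,r}$ of intensities $\lambda_i$, obtained by thinning. Let $[x]_{j,i}$ be the cell of $\Pi_{j,i}$ containing $x$, with cells labelled by integers. The public randomness also contains tables $F_j$ with i.i.d.\ standard Gaussian entries. Before the session, Alice computes, stage by stage,
\begin{equation}\label{eq:code}
W_i=\big(U_i,\ ([X_j]_{j,i})_{g(j)<i}\big),\qquad X_j=F_j(M,W_{g(j)}).
\end{equation}
The state $W_{i+1}$ is a function of $W_i$ and the symbols of stage $i$. Hence, given $Q$, the pair $(M,W_i)$ determines all symbols of stages $i$ and above. Define
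\begin{equation}\label{eq:psi}
\Psi_i(\mathbf c)=\kappa_i+\sum_{g(j)<i}\eta(\lambda_ie^{-c_j})-\sum_{g(j)\ge i}c_j .
\end{equation}
This compares the uncertainty about $W_i$ with the capacity spent on the symbols that $(M,W_i)$ determines.

\begin{theorem}[Shrinking-state codes]\label{thm:code}
Fix $r$, $\lambda_0$ and $\zeta>0$. Let $\mathbf Y$ be an observation of the code~\eqref{eq:code} with profile $\mathbf c$. The following hold as $n\to\infty$, uniformly in all other parameters.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Psi_i(\mathbf c)\le-k-\zeta n$ for some $i$, then $M$ can be decoded from $(\mathbf Y,Q)$ with error probability $o(1)$.
\item If $\Psi_i(\mathbf c)\ge\zeta n$ for all $i$, then the view $(\mathbf Y,Q)$ has $d_{\mathrm{TV}}=o(1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Each $X_j$ is read from its own table, at an address that depends only on $M$, $U$, the Poisson processes $\Pi$ and tables of lower stages. So $\mathbf X$ is i.i.d.\ standard Gaussian and independent of $(M,U,\Pi)$. Let $\bar P$ be the resulting product law of $\mathbf Y$. Let $L_j(x,y)$ be the density of $Y_j$ given $X_j=x$, divided by its density under $\bar P$. Put
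\begin{align*}
L_{\ge i}(\mathbf x,\mathbf y)&=\prod_{g(j)\ge i}L_j(x_j,y_j),\\
\pi_i(\mathbf x,\mathbf y)&=\prod_{g(j)<i}\int_{[x_j]_{j,i}}L_j(x,y_j)\varphi(x)\,dx .
\end{align*}
The variable $\ln L_j(X_j,Y_j)$ has mean $c_j$ and variance at most $1$. The posterior density $L_j(\cdot,y)\varphi$ is Gaussian with standard deviation $e^{-c_j}$. By translating and rescaling $\Pi_{j,i}$, we see that the logarithm of the $j$th factor of $\pi_i$ has mean $-\eta(\lambda_ie^{-c_j})$. Its variance is bounded by Lemma~\ref{lem:eta}. Let $\mathcal T$ be the event that, for every $i$, both $\ln L_{\ge i}$ and $\ln\pi_i$ are within $\zeta n/4$ of their means. Chebyshev's inequality gives $\Pr\{\mathcal T\}=1-o(1)$.

(a) Let $\Gamma=\sum_{g(j)<i}\eta(\lambda_ie^{-c_j})$. The decoder lists the values of $W_i$ whose cells have $\pi_i\ge e^{-\Gamma-\zeta n/4}$. There are at most $2e^{\kappa_i+\Gamma+\zeta n/4}$ of them. It accepts a message if, together with some listed state, the message generates symbols with $\ln L_{\ge i}\ge\sum_{g(j)\ge i}c_j-\zeta n/4$.

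On $\mathcal T$ the true message is accepted. A wrong message reads table entries that are independent of $(\mathbf Y,\Pi)$, so for each listed state its $L_{\ge i}$ has conditional mean $1$. By Markov's inequality and the union bound, some wrong message is accepted with probability at most $2e^{k+\Psi_i(\mathbf c)+\zeta n/2}=o(1)$.

(b) Fix $M$, $\Pi$ and $\mathbf y$. Put $\tilde L=L_{\ge0}\mathbf 1_{\mathcal T}$ and $B=\E_U\tilde L(\mathbf X,\mathbf y)$, a function of the tables. Then $\E B^2=\E[\tilde L(\mathbf X,\mathbf y)\tilde L(\mathbf X',\mathbf y)]$, where $\mathbf X'$ is generated from an independent string $U'$ with the same tables.

The two streams read different entries until their states first agree, and coincide from that stage on. We can therefore generate them as follows. Draw independent i.i.d.\ Gaussian vectors $\mathbf X$ and $\mathbf X''$, independently of $(U,U')$. Let $J$ be the least $i$ such that $U_i=U'_i$ and $X''_j\in[X_j]_{j,i}$ for all $g(j)<i$, with $J=\infty$ if there is none. Set $X'_j=X''_j$ for $g(j)<J$, and $X'_j=X_j$ otherwise.

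The event $J=\infty$ contributes at most $(\E B)^2$ to $\E B^2$. On $J=i$, bound $\tilde L(\mathbf X',\mathbf y)$ by $L_{\ge0}(\mathbf X',\mathbf y)$ and integrate over $U'$ and $\mathbf X''$. This event contributes at most
\[
\E\big[\tilde L(\mathbf X,\mathbf y)\,e^{-\kappa_i}\pi_i(\mathbf X,\mathbf y)L_{\ge i}(\mathbf X,\mathbf y)\big]\le e^{-\Psi_i(\mathbf c)+\zeta n/2},
\]
by the definition of $\mathcal T$ and $\E\tilde L\le1$. Hence $\mathrm{Var}\,B\le(r+1)e^{-\zeta n/2}$.

The law of $\mathbf Y$ given $(M,Q)$ has density $\E_UL_{\ge0}$ with respect to $\bar P$. Compare this density in turn with $B$, $\E B$ and $1$, and average over $\Pi$ and $\mathbf y\sim\bar P$. This gives
\[
\E\|P_{\mathbf Y|M,Q}-\bar P\|_1\le2\Pr\{\mathcal T^{\mathrm c}\}+\sqrt{r+1}\,e^{-\zeta n/4}.
\]
The left side bounds $d_{\mathrm{TV}}$, by the triangle inequality.
\end{IEEEproof}

Part (b) follows the second-moment proof of soft covering (see, e.g.,~\cite{Cuff}), with one term for each stage at which two encodings can merge.

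\section{Secret-Message Capacity of Degraded Sessions}\label{sec:cap}
In all constructions, $\epsilon>0$ is small and fixed, $T$ is a large integer, $K=T\delta$, and $e^k=\lfloor e^{(1-3\epsilon)K}\rfloor$. Thus $T$ is essentially the duration needed over a known channel of secrecy capacity $\delta$. Letting $T\to\infty$ and then $\epsilon\to0$, a construction proves $\rho\le\lim n/T$.

\begin{theorem}[Achievability]\label{thm:ach}
For every $\delta>0$ and every real $m\ge2$, $\rho(\mathcal D)\le2+\ln(m-1)$.
\end{theorem}

\begin{IEEEproof}
Let $\mu_j=(m-1)K(1-1/T)^{\max\{j-T,0\}}$. Then
\begin{equation}\label{eq:window}
\sum_{j\le t}\frac{\mu_t}{\mu_j}=T\qquad\text{for all }t\ge T,
\end{equation}
because this holds at $t=T$, and each further step multiplies the sum by $1-1/T$ and adds $1$.

\emph{Encoder.} Draw independent public $\xi_j$, uniform on $[0,\mu_j]$. Use~\eqref{eq:code} with
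\[
r=\Big\lceil\frac{m-1}\epsilon\Big\rceil,\quad g(j)=r-\Big\lceil\frac{\xi_j}{\epsilon K}\Big\rceil,\quad\kappa_i=(r-i+1)\epsilon K,
\]
and all $\lambda_i=0$. So symbol $j$ depends on $M$ and on slightly more than the first $\xi_j$ nats of $U$. For $\kappa\ge0$ put $p_j(\kappa)=\min\{1,\kappa/\mu_j\}$ and
\[
\Delta_t(\mathbf c,\kappa)=\sum_{j\le t}p_j(\kappa)c_j-\kappa .
\]
We have $g(j)\ge i$ exactly when $\xi_j\le(r-i)\epsilon K$. For any given $t$ and $\mathbf c\in[0,m\delta]^n$, Chebyshev's inequality therefore shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\Psi_i(\mathbf c|_t)=\epsilon K-\Delta_t\big(\mathbf c,(r-i)\epsilon K\big)+o(n)\quad\text{for all }i.
\end{equation}
Both error terms are uniform in $t$ and $\mathbf c$.

\emph{Stopping.} Bob stops at the first $t$ with $\max_{\kappa\ge0}\Delta_t(\mathbf b,\kappa)\ge K-m\delta$. This rule is state-based. One symbol adds at most $m\delta$, so
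\begin{equation}\label{eq:stop}
\Delta_\tau(\mathbf b,\kappa)\le K\qquad\text{for all }\kappa\ge0.
\end{equation}
Let $t_0=T+\lceil T\ln(m-1)\rceil$ and $n=t_0+T$. Then $\mu_{t_0}\le K$, and $\sum_{j\le n}p_j(\mu_{t_0})=2T$ by~\eqref{eq:window}. Since $b_j\ge\delta$, we get $\Delta_n(\mathbf b,\mu_{t_0})\ge K$, and so $\tau\le n$.

\emph{Reliability.} A maximizing $\kappa$ at time $\tau$ is at most $\mu_1$. Rounding it up to a multiple of $\epsilon K$ lowers $\Delta_\tau$ by at most $\epsilon K$. By~\eqref{eq:conc}, some $i$ has $\Psi_i(\mathbf b|_\tau)\le-(1-2\epsilon)K+o(n)\le-k-\epsilon K/2$. Theorem~\ref{thm:code}(a) applies.

\emph{Secrecy.} By~\eqref{eq:conc} and Theorem~\ref{thm:code}(b), it suffices to show $\Delta_\tau(\mathbf a,\kappa)\le0$ for all $\kappa$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $\tau\le T$, then $a_j\le(m-1)\delta$ gives $\sum_{j\le\tau}p_j(\kappa)a_j\le T(m-1)\delta\kappa/\mu_1=\kappa$.
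\item If $\tau>T$ and $\kappa\ge\mu_\tau$, then $\sum_{j\le\tau}p_j(\kappa)\ge T$ by~\eqref{eq:window}. So~\eqref{eq:class} and~\eqref{eq:stop} give $\Delta_\tau(\mathbf a,\kappa)\le\Delta_\tau(\mathbf b,\kappa)-T\delta\le0$.
\item If $\tau>T$ and $\kappa<\mu_\tau$, then $p_j(\kappa)=\kappa/\mu_j$ for all $j\le\tau$. So $\Delta_\tau(\mathbf a,\kappa)=(\kappa/\mu_\tau)\Delta_\tau(\mathbf a,\mu_\tau)\le0$ by the second case.
\end{itemize}
Finally, $n/T\to2+\ln(m-1)$.
\end{IEEEproof}

Drawing each symbol from a random prefix is the idea of expanding-window fountain codes~\cite{EWF}, where it gives unequal error protection. Here it is applied to the dummy bits, and the window shrinks. The uniform law matters when both channels improve suddenly. By the third case, Eve cannot exhaust a short prefix before she exhausts the current window, and on that window Bob's lead is already $K$.

For the converse, we must undo the dependence between Bob's noise and his stopping time. The next lemma is a variant of the Wasserstein continuity of entropy~\cite{PW}. A bound of the same form appears for relay channels in~\cite{WO}. We use Talagrand's inequality~\cite{Tal}: a law at divergence $d$ from $\mathcal N(\mathbf 0,\mathbf I)$ can be coupled to it with mean squared distance at most $2d$.

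\begin{lemma}\label{lem:fresh}
Let $\mathbf X,\mathbf N\in\mathbb R^t$ have finite second moments, with $\E D(P_{\mathbf N|\mathbf X}\|\mathcal N(\mathbf 0,\mathbf I))\le d$. If $\mathbf N'$ is standard Gaussian and independent of $\mathbf X$, then
\[
|h(\mathbf X+\mathbf N)-h(\mathbf X+\mathbf N')|\le d+\sqrt{2td}.
\]
\end{lemma}

\begin{IEEEproof}
Couple the noises given $\mathbf X$ so that $\E\|\mathbf N-\mathbf N'\|^2\le2d$. Let $\mathbf A,\mathbf B$ be the two sums, in either order. Put $\tilde{\mathbf B}=\mathbf B+\sqrt\theta\,\mathbf G$, with $\theta>0$ and an independent standard Gaussian $\mathbf G$. By the Gaussian maximum-entropy bound,
\begin{align*}
h(\mathbf A)-h(\tilde{\mathbf B})&=h(\mathbf A|\tilde{\mathbf B})-h(\tilde{\mathbf B}|\mathbf A)\\
&\le h(\mathbf A-\tilde{\mathbf B})-h(\sqrt\theta\,\mathbf G)\\
&\le\tfrac t2\ln\big(1+\tfrac{2d}{t\theta}\big)\le d/\theta .
\end{align*}
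Put $h_0=\frac t2\ln(2\pi)+\frac12\E\|\mathbf B-\mathbf X\|^2$. The divergence bound gives $h(\mathbf B|\mathbf X)\ge h_0-d$. Nonnegativity of divergence gives $h(\tilde{\mathbf B}|\mathbf X)\le h_0+t\theta/2$. Hence
\[
h(\tilde{\mathbf B})-h(\mathbf B)=I(\mathbf G;\tilde{\mathbf B})\le I(\mathbf G;\tilde{\mathbf B}|\mathbf X)\le d+t\theta/2 .
\]
Add the two bounds and take the infimum over $\theta$.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:conv}
Fix $0\le\beta_0<\beta_1<\dots<\beta_m$. For $1\le i\le m$, let session $i$ have $b_j=\beta_i$ and $a_j=\beta_{i-1}$ for all $j$. Consider schemes as in Section~\ref{sec:model} whose error probability and $d_{\mathrm{TV}}$ vanish in these $m$ sessions. Their stopping times $\tau_i$ satisfy
\begin{equation}\label{eq:conv}
\E\tau_i\ \ge\ k\Big(\frac1{\beta_m-\beta_{m-1}}+\sum_{l=i}^{m-1}\frac1{\beta_l}\Big)-o(n).
\end{equation}
For state-based rules, $\E X_j^2\le1$ may replace~\eqref{eq:power}.
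\end{theorem}

\begin{IEEEproof}
Put $s_i=e^{2\beta_i}-1$. Reliability forces $k=O(n)$, and we may assume $k\to\infty$. By continuity of conditional entropy~\cite[Lemma~2]{Winter}, $I(M;V)\le d_{\mathrm{TV}}k+2\ln2=o(n)$ in each session.

\emph{The top session.} Let $\tau=\tau_m$, let $\mathbf N$ be Bob's noise, and let $\mathbf Y'$ be a second observation of $\mathbf X$ at SNR $s_m$ with fresh noise. Let $R$ be $(Q,\tau)$ or $(Q,\tau,M)$. By convexity and data processing, the divergence of $P_{N^\tau|X^\tau,R}$ from the standard Gaussian is on average at most
\[
I(\mathbf N;\tau|\mathbf X,M,Q)\le\ln(n+1).
\]
Apply Lemma~\ref{lem:fresh} given $R$, and then Jensen's inequality. This gives $|h(Y^\tau|R)-h(Y'^\tau|R)|=o(n)$ for both choices of $R$. By Fano's inequality and $H(\tau)\le\ln(n+1)$,
\[
k\le I(M;Y^\tau|Q,\tau)+o(n)\le I(M;Y'^\tau|Q,\tau)+o(n).
\]

Given $(Q,\tau)$, the noises of $\mathbf Y'$ and $\mathbf Z$ are standard Gaussian and independent of $(M,\mathbf X)$. We may therefore realize $\mathbf Z$ as a degraded version of $\mathbf Y'$. Let $f(p)=C(s_mp)-C(s_{m-1}p)$. For an input of power $p$, the Gaussian wiretap bound~\cite{LH} is $I(X_j;Y'_j|Z_j)\le f(p)$. Thus
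\begin{align*}
&I(M;Y'^\tau|Q,\tau)-I(M;Z^\tau|Q,\tau)\\
&\quad\le I(X^\tau;Y'^\tau|Z^\tau,Q,\tau)\le\E\sum_{j\le\tau}f\big(\E[X_j^2|Q,\tau]\big).
\end{align*}
Since $f$ is concave and increasing, $f(p)\le f(1)+f'(1)(p-1)$ with $f'(1)\ge0$. Secrecy and~\eqref{eq:power} now give
\begin{equation}\label{eq:top}
k\le(\beta_m-\beta_{m-1})\E\tau_m+o(n).
\end{equation}

\emph{One step down.} Run sessions $i$ and $i+1$ with the same $(M,Q,\mathbf X)$. Use one observation $\mathbf Y$ at SNR $s_i$ both for Bob in session $i$ and for Eve in session $i+1$. Her view is $V=(Y^{\tau_{i+1}},\tau_{i+1},Q)$. If $\tau_i\le\tau_{i+1}$, she can compute Bob's estimate from session $i$. She guesses $M$ with probability at most $e^{-k}+d_{\mathrm{TV}}$, and so
\begin{equation}\label{eq:order}
\Pr\{\tau_i\le\tau_{i+1}\}=o(1).
\end{equation}

Let $A_j=\{\tau_{i+1}<j\le\tau_i\}$ and $\tilde Y_j=Y_j\mathbf 1_{A_j}$. The event $A_j$ is determined by $(V,\tilde Y^{j-1})$. Given $A_j$, the noise in $Y_j$ is standard Gaussian and independent of $(M,\mathbf X,V,\tilde Y^{j-1})$. Bob's estimate is a function of $(V,\tilde Y^n)$. Fano's inequality, secrecy and the chain rule therefore give
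\begin{align*}
k&\le\sum_jI(M;\tilde Y_j|V,\tilde Y^{j-1})+o(n)\\
&\le\sum_j\Pr\{A_j\}\,C\big(s_i\E[X_j^2|A_j]\big)+o(n)\\
&\le\beta_i\,\E(\tau_i-\tau_{i+1})^++o(n).
\end{align*}
The last step uses the tangent to $p\mapsto C(s_ip)$ at $p=1$, and~\eqref{eq:power}. By~\eqref{eq:order}, dropping the positive part costs $o(n)$. Hence $\E\tau_i\ge\E\tau_{i+1}+k/\beta_i-o(n)$. Summing these inequalities and using~\eqref{eq:top} proves~\eqref{eq:conv}.

For state-based rules, both uses of~\eqref{eq:power} concern deterministic windows, for which $\E X_j^2\le1$ suffices.
\end{IEEEproof}

\begin{corollary}[The price of a message]\label{cor:main}
For every $\delta>0$ and every integer $m\ge2$,
\begin{equation}\label{eq:main}
\frac{\delta}{2+\ln(m-1)}\ \le\ C_{\mathrm M}(\mathcal D)\ \le\ \frac{\delta}{1+H_{m-1}} .
\end{equation}
The denominators are equal for $m=2$ and always differ by less than $0.423$. The ratio of the upper to the lower bound is below $1.1$ and tends to $1$ as $m\to\infty$.
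\end{corollary}

\begin{IEEEproof}
Combine Theorem~\ref{thm:ach} with Theorem~\ref{thm:conv} for $\beta_i=i\delta$, using $n\ge\E\tau_1$. The difference of the denominators is bounded by $H_l-\ln l>0.577$. The ratio is below $1.1$ exactly when $1.1H_l-\ln l>0.9$ for $l=m-1$. The increments of this sequence have the sign of $1.1-(l+1)\ln(1+1/l)$, which increases with $l$ and is first positive at $l=5$. So the minimum is at $l=5$, where the value exceeds $0.902$.
\end{IEEEproof}

\begin{corollary}[A fixed gap in decibels]\label{cor:gap}
Fix $G>1$. The class of sessions with $1\le\mathrm{SNR}_{\mathrm B,j}\le S$ and $\mathrm{SNR}_{\mathrm E,j}\le\mathrm{SNR}_{\mathrm B,j}/G$ for all $j$ has $C_{\mathrm M}=\Theta(1/\ln\ln S)$ as $S\to\infty$.
\end{corollary}

\begin{IEEEproof}
Since $C(s)-C(s/G)$ increases with $s$, the class lies in $\mathcal D(C(S)/\delta,\delta)$ with $\delta=C(1)-C(1/G)$. Theorem~\ref{thm:ach} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:conv} with $\beta_i=C(G^i)$ and $m=\lfloor\ln S/\ln G\rfloor$, noting that $\beta_i\le\frac i2\ln(2G)$ for $i\ge1$.
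\end{IEEEproof}

Without a ceiling on Bob's SNR, no fixed gap therefore guarantees a positive message rate. The key rate of the same class is at least $C(1)-C(1/G)$ for every $S$.

The restriction to one stream and one stop signal is essential. If Alice may run several acknowledged sessions, she can first collect a key and then send the message under a one-time pad.

\section{When the Converse Is Attained}\label{sec:tight}
Theorem~\ref{thm:conv} uses only constant sessions. On the ladder it cannot be improved. In this section $m\ge2$ is an integer and $T$ is a multiple of $(m-1)!$.

\begin{proposition}[Constant sessions]\label{prop:ladder}
For every $\delta>0$, $C_{\mathrm M}(\mathcal L)=\delta/(1+H_{m-1})$. Moreover, one code approaches~\eqref{eq:conv} in all $m$ sessions of the ladder at once.
\end{proposition}

\begin{IEEEproof}
Let $t_l=T(H_{m-1}-H_{l-1})$ for $1\le l\le m$, and $n=t_1+T$. Use consecutive stages with all intensities zero. Stage $m-l$ starts at position $t_l+1$ and has $\kappa_{m-l}=(l-1+\epsilon)K$. In session $i$, Bob stops at $\tau_i=t_i+T$, which matches~\eqref{eq:conv} as $\epsilon\to0$. Then
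\[
\Psi_{m-i}(\mathbf b|_{\tau_i})=(i-1+\epsilon)K-iK\le-k-2\epsilon K.
\]
For Eve and every $l$,
\[
\frac{\Psi_{m-l}(\mathbf a|_{\tau_i})}K=l-1+\epsilon-(i-1)(1+H_{l-1}-H_{i-1})^+ .
\]
This is at least $\epsilon$, because $(i-1)(H_{l-1}-H_{i-1})\le l-i$ holds term by term, both for $l\ge i$ and for $l<i$. Apply Theorem~\ref{thm:code}.
\end{IEEEproof}

For large margins, the converse is also approached when the states vary arbitrarily. Alice now drops almost all dummy bits after the first stage. She keeps instead an increasingly coarse record of what she has sent. Whatever the states were, Eve's uncertainty about one record is at least Bob's uncertainty about the next finer one.

\begin{proposition}[Large margins]\label{prop:high}
For every $\delta>0$,
\[
\rho(\mathcal D)\le1+\Big(1+\frac5{4\delta}\Big)H_{m-1}.
\]
Hence $\rho(\mathcal D)\to1+H_{m-1}$ as $\delta\to\infty$ with $m$ fixed.
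\end{proposition}

\begin{IEEEproof}
Use consecutive stages $0,\dots,m-1$. Stage $0$ has $T$ symbols, and stage $i$ has $T/(m-i)$ symbols for $1\le i\le m-2$. Together these fill $t_*=TH_{m-1}$ positions. The last stage has $T+\lceil5t_*/(4\delta)\rceil$ symbols, so $n/T$ tends to the stated bound. Take
\[
\lambda_i=\tfrac12e^{(m-i)\delta},\quad\kappa_0=(m-1+\epsilon)K,\quad\kappa_i=\epsilon K\ \ (i\ge1),
\]
and write $\psi_i=\Psi_i-\epsilon K$.

\emph{Stopping and reliability.} Bob stops at the first $t$ with $\min_i\psi_i(\mathbf b|_t)\le-K+m\delta$, and decodes by Theorem~\ref{thm:code}(a). Since $b_j\ge\delta$ and $\eta(\frac12)\le\frac54$, we have
\[
\psi_{m-1}(\mathbf b)\le\tfrac54t_*-(n-t_*)\delta\le-K,
\]
so $\tau\le n$. Each $\psi_i(\mathbf b|_t)$ is nonnegative before stage $i$ starts, and then falls by at most $m\delta$ per symbol. Hence $\psi_i(\mathbf b|_\tau)\ge-K$ for all $i$.

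\emph{Secrecy.} By Theorem~\ref{thm:code}(b), it suffices to show $\psi_i(\mathbf a|_\tau)\ge0$ for all $i$. This is immediate for $i>g(\tau)$.

For $i=0$, we have $\psi_0(\mathbf a|_\tau)=(m-1)K-\sum_{j\le\tau}a_j$. This is nonnegative if $\tau\le T$. Otherwise it is at least $\psi_0(\mathbf b|_\tau)+K\ge0$.

For $1\le i\le g(\tau)$, Lemma~\ref{lem:eta} gives
\begin{equation}\label{eq:etalow}
\eta(\lambda_ie^{-a_j})\ge(m-i)\delta-a_j.
\end{equation}
With $i=1$, summing over stage $0$ gives $\psi_1(\mathbf a|_\tau)\ge\psi_0(\mathbf a|_\tau)\ge0$. For $i\ge2$,
\begin{align*}
&\psi_i(\mathbf a|_\tau)-\psi_{i-1}(\mathbf b|_\tau)\\
&\quad=\sum_{g(j)<i-1}\big[\eta(\lambda_ie^{-a_j})-\eta(\lambda_{i-1}e^{-b_j})\big]\\
&\qquad+\sum_{g(j)=i-1}\big[\eta(\lambda_ie^{-a_j})+b_j\big]+\sum_{\substack{g(j)\ge i\\ j\le\tau}}(b_j-a_j).
\end{align*}
The first sum is nonnegative because $\lambda_{i-1}=e^\delta\lambda_i$ and $b_j\ge a_j+\delta$. So is the third. The second has $T/(m-i+1)$ terms, each at least $(m-i+1)\delta$ by~\eqref{eq:etalow}. Thus $\psi_i(\mathbf a|_\tau)\ge\psi_{i-1}(\mathbf b|_\tau)+K\ge0$.
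\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
\emph{The price.} Table~\ref{tab:price} evaluates the closed-form bounds. A fixed dummy string is optimal for $m=2$, and its guarantee is strictly suboptimal for every larger $m$.

\begin{table}[t]
\centering
\caption{Bounds on the price $\rho(\mathcal D)=\delta/C_{\mathrm M}(\mathcal D)$, valid for every $\delta>0$}\label{tab:price}
\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccccc}
\hline
$m$ & 2 & 3 & 6 & 10 & 100 & 1000\\
\hline
fixed dummy string~\cite{KBF,TLSP} & 2 & 3 & 6 & 10 & 100 & 1000\\
shrinking window, Thm.~\ref{thm:ach} & 2 & 2.69 & 3.61 & 4.20 & 6.60 & 8.91\\
converse, Thm.~\ref{thm:conv} & 2 & 2.50 & 3.28 & 3.83 & 6.18 & 8.48\\
\hline
\end{tabular}
\end{table}

\emph{An example.} Let Bob's SNR vary between $1$ and $1023$ (about $0$--$30$~dB), and let $1+\mathrm{SNR}_{\mathrm B,j}\ge2(1+\mathrm{SNR}_{\mathrm E,j})$. Then $\delta$ is half a bit and $m=10$. An adaptive key reaches $0.5$~bits/dim. For a message, a fixed dummy string guarantees $0.050$, the shrinking window guarantees $0.119$, and no scheme guarantees more than $0.131$.

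\section{Conclusion}
With one stream and one stop signal, the key rate of degraded Gaussian sessions cannot be extended to predetermined messages. If Bob's capacity ranges up to $m$ times the secrecy margin, the guaranteed rate drops by a factor $\ln m+O(1)$. Decoding-based stopping does not avoid this loss, and discarding dummy randomness during the session reduces the factor $m$ of a fixed Wyner code to within $10\%$ of the optimum. The exact value in~\eqref{eq:main} for $m\ge3$ and finite $\delta$ remains open. Our codes are random and our results asymptotic, so efficient decoders and finite-length bounds are open as well.

\begin{thebibliography}{13}
\bibitem{KBF} H.~Khodaiemehr, K.~Bagheri, and C.~Feng, ``Rateless lattice codes over fading wiretap channels: Finite-length secrecy and the secret-key capacity of degraded sessions,'' arXiv preprint, Nov. 2026.
\bibitem{TLSP} X.~Tang, R.~Liu, P.~Spasojevi\'c, and H.~V. Poor, ``On the throughput of secure hybrid-ARQ protocols for Gaussian block-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~4, 2009.
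\bibitem{TL} S.~Tomasin and N.~Laurenti, ``Secret message transmission by HARQ with multiple encoding,'' arXiv:1401.3088, 2014.
\bibitem{LSL} M.~Le~Treust, L.~Szczecinski, and F.~Labeau, ``Rate adaptation for secure HARQ protocols,'' arXiv:1611.09143, 2016.
\bibitem{LKPS} Y.~Liang, G.~Kramer, H.~V. Poor, and S.~Shamai, ``Compound wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{ZLLPS} S.~Zou, Y.~Liang, L.~Lai, H.~V. Poor, and S.~Shamai, ``Degraded broadcast channel with secrecy outside a bounded range,'' arXiv:1609.06353, 2016.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{EWF} D.~Sejdinovi\'c, D.~Vukobratovi\'c, A.~Doufexi, V.~\v{S}enk, and R.~J. Piechocki, ``Expanding window fountain codes for unequal error protection,'' \emph{IEEE Trans. Commun.}, vol.~57, no.~9, 2009.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
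\bibitem{WO} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, 2016.
\bibitem{LH} S.~K. Leung-Yan-Cheong and M.~E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~4, 1978.
\end{thebibliography}
\end{document}
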